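\documentclass[prb,aps,12pt,a4paper]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\ii}{{\rm i}}
\newcommand{\Tr}{{\rm Tr}\,}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kk}{{\bf k}}

\begin{document}

\title{\bf An elementary derivation of the first two virial coefficients for almost diagonal random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Yevtushenko and Kravtsov found the large-time contributions of two and three interacting levels to the spectral form-factor of Gaussian random matrices with small off-diagonal entries, $\langle|H_{i\ne j}|^2\rangle=b^2{\cal F}(|i-j|)$. We give a short proof of their series for an arbitrary function ${\cal F}$. The off-diagonal entries are averaged last, and closed walks are classified by their net circulation. The three-level sum then factorizes over the links and reduces to Dixon's binomial identity. Neither graph coloring nor supersymmetry is needed, and one calculation covers the orthogonal ensemble, the unitary ensemble and the whole crossover between them. As in the original work, the coefficients are the limits of the individual orders of perturbation theory at large time $t$. When $bt$ and ${\cal F}$ are bounded, we also estimate the error of the summed series.
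\end{abstract}

\maketitle

\section{Introduction}

A diagonal matrix with independent random entries has uncorrelated eigenvalues. Weak hopping of strength $b\ll1$ correlates them, and the effect can survive at large matrix size if the hopping has a long range. The Rosenzweig--Porter model \cite{RP} and the power-law banded matrices \cite{MF} are the standard examples. The first correction to the Poisson statistics comes from resonant pairs of levels \cite{Lev,ME} and can be extracted from a $2\times2$ matrix (see, e.g., Ref.~\onlinecite{ORC}).

Yevtushenko and Kravtsov \cite{YK} turned this picture into a {\it virial expansion} of the spectral form-factor, $\tilde K=1+b\tilde K_1+b^2\tilde K_2+\ldots$, in which $\tilde K_{c-1}$ describes $c$ interacting levels. Their main result consists of explicit series for $\tilde K_1$ and $\tilde K_2$ in the orthogonal (GOE), unitary (GUE) and almost unitary ensembles. The hard part is $\tilde K_2$. They start from the Trotter formula and count three-colorings of two circles, separately for GOE and GUE. This leads to a five-fold and a six-fold sum, whose values are stated without a derivation. Yevtushenko and Ossipov \cite{YO} later treated three levels in GUE by supersymmetry. Their method replaces the colorings by integrals over $4\times4$ supermatrices, a saddle-point approximation, and an analytic continuation for the anomalous terms. Its GOE version was carried out for two levels \cite{KYC}.

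The aim of this paper is a complete and elementary proof of all these series. It rests on two observations. First, the symmetry class plays no role until the hopping elements are averaged, so we postpone this average to the end. Second, a closed walk on a triangle has a single circulation number. Once that number is fixed, the three links can be summed independently.

Two classical facts are used besides the Vandermonde convolution: the BEST formula for Eulerian tours \cite{BEST,Stan} and Dixon's identity \cite{Dix,GKP}. Both are stated below. The description of a walk by its edge crossings, spanning trees and local times is well known for Markov chains \cite{LJ,Pol,HKST}, and we borrow it from there. The expansion in the number of levels and its selection rule are due to Ref.~\onlinecite{YK}. The new ingredient is the evaluation of the three-level term at fixed hopping, Eq.~(\ref{A}).

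Section \ref{defs} states the result and Section \ref{method} sets up the expansion. Two and three levels are treated in Sections \ref{two} and \ref{three}, and the symmetry classes in Section \ref{classes}. Section \ref{examples} gives two examples. The convergence estimates, which are not needed to find the coefficients, are in the Appendix.

\section{Basic definitions and the result}\label{defs}

Let $\hat H$ be a Hermitian $N\times N$ matrix whose entries $H_{i\le j}$ are independent centered Gaussian variables:
\begin{equation}
H_{ii}=\varepsilon_i,\quad\langle\varepsilon_i^2\rangle=\frac1\beta;\qquad
H_{i<j}=b\sqrt{{\cal F}_{ij}}\;\xi_{ij},\quad\langle|\xi|^2\rangle=1,\quad\langle\xi^2\rangle=\eta .
\end{equation}
Here ${\cal F}_{ij}={\cal F}(|i-j|)\ge0$, $\beta>0$ and $0\le\eta\le1$. GOE corresponds to $\beta=\eta=1$ and GUE to $\beta=2$, $\eta=0$. We study
\begin{equation}\label{K}
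\tilde K=\frac1N\Bigl[\bigl\langle|\Tr e^{\ii t\hat H}|^2\bigr\rangle-\bigl|\langle\Tr e^{\ii t\hat H}\rangle\bigr|^2\Bigr],\qquad t>0 .
\end{equation}
In the notation of Ref.~\onlinecite{YK}, $t=\tilde N|\tau|$, where $\tilde N\propto N$ is the inverse mean level spacing. Thus $t$ is large in the thermodynamic limit. For $i\ne j$ we put
\[
x=bt,\qquad v_{ij}=tH_{ij},\qquad u_{ij}=\langle|v_{ij}|^2\rangle=x^2{\cal F}_{ij},\qquad\lambda=\max_i\sum_{j\ne i}u_{ij}.
\]

Expand Eq.~(\ref{K}) in powers of the $v_{ij}$, and let $\tilde K^{(c)}$ be the sum of the terms that involve exactly $c$ different indices. We call the indices {\it levels}; they are the ``colors'' of Ref.~\onlinecite{YK}. For a triple $\kk=(k_1,k_2,k_3)$ of nonnegative integers we write $k=k_1+k_2+k_3$. The function ${\cal F}$ enters through
\[
{\cal R}_N(k)=\frac1N\sum_{i<j}{\cal F}_{ij}^k,\qquad
{\cal R}_N(\kk)=\frac1N\sum_{i<j<p}{\cal F}_{ij}^{k_1}{\cal F}_{jp}^{k_2}{\cal F}_{pi}^{k_3},
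\]
and the symmetry class through the moments $\mu(k,d)=\langle\xi^{k+d}\bar\xi^{\,k-d}\rangle=\mu(k,-d)$. Define
\begin{align}
\tilde K_1&=2\sqrt{\pi\beta}\,\sum_{k\ge1}(-1)^kC^{(2)}(k)\,{\cal R}_N(k)\,x^{2k-1},\label{K1}\\
\tilde K_2&=\frac{\beta}{\sqrt3}\sum_{\kk}(-1)^kC^{(3)}(\kk)\,{\cal R}_N(\kk)\,x^{2k-2},\label{K2}
\end{align}
where
\begin{align}
C^{(2)}(k)&=\frac{\mu(k,0)}{k!\,(k-1)!},\label{C2}\\
C^{(3)}(\kk)&=\sum_{|d|\le\min k_i}\frac{(-1)^dP(d)}{\Gamma(k-3/2)}\prod_{i=1}^3\frac{\Gamma(k_i-1/2)\,\mu(k_i,d)}{(k_i+d)!\,(k_i-d)!},\label{C3}\\
P(d)&=2k_1k_2k_3-k_1k_2-k_2k_3-k_3k_1+(2k-1)\,d^2 .\label{P}
\end{align}
Note that $C^{(3)}=0$ if two of the $k_i$ vanish.

\medskip\noindent{\bf Theorem.} {\it Fix $\beta$ and $\eta$.

(a) For all $N$, ${\cal F}$, $b$ and $t$, the quantities $\tilde K^{(2)}/b$ and $\tilde K^{(3)}/b^2$ are given by absolutely convergent series of the form (\ref{K1}) and (\ref{K2}), with coefficients that depend on $t$ but not on $N$, ${\cal F}$ or $b$. As $t\to\infty$, each of these coefficients equals $C^{(2)}(k)+O(t^{-2})$ and $C^{(3)}(\kk)+O(t^{-1})$, respectively.

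(b) If all $u_{ij}\le u_0$, then
\begin{equation}\label{err}
\tilde K^{(2)}=b\tilde K_1+O(\lambda t^{-3}),\quad
\tilde K^{(3)}=b^2\tilde K_2+O(\lambda^2t^{-3}),\quad
\tilde K^{(c)}=O\bigl((\lambda/t)^{c-1}\bigr),
\end{equation}
with constants depending only on $\beta$, $u_0$ and $c$. If $\lambda$ is bounded, then uniformly in $N$
\begin{equation}\label{full}
\tilde K=1+b\tilde K_1+b^2\tilde K_2+O(t^{-3}).
\end{equation}}

Part (a) contains the main result of Ref.~\onlinecite{YK}, where each order in the hopping is likewise evaluated at large $t$. In Section \ref{classes} we reduce Eqs.~(\ref{C2}) and (\ref{C3}) to the expressions given there. Part (b) is an addition to that result.

\section{The method}\label{method}

\subsection{Closed walks}

A closed walk of length $l\ge2$ is a sequence of levels $\gamma=(j_1,\ldots,j_l)$ in which cyclically adjacent entries differ. Its amplitude is $v_\gamma=v_{j_1j_2}\cdots v_{j_lj_1}$. We also admit the walks of length $0$, which stay at one level and have $v_\gamma=1$.

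The term of order $l$ in the time-ordered expansion of $e^{\ii t\hat H}$ is an integral over $l+1$ time intervals, whose lengths in units of $t$ add up to $1$. Under the trace the first and the last intervals merge, which gives a weight equal to the length of the merged interval. By cyclic symmetry this weight may be replaced by its mean over the $l$ intervals, that is, by $1/l$. Hence
\begin{equation}\label{walk}
\Tr e^{\ii t\hat H}=\sum_\gamma\frac{\ii^l}{l!}\,v_\gamma\;\E\,e^{\ii t\sum_j\varepsilon_js_j}.
\end{equation}
Here $\E$ is the uniform average over $l$ lengths with sum $1$, and $s_j$ is the total time spent at level $j$. A walk of length $0$ spends time $1$ at its level. If $l>0$ and level $j$ is visited $r_j$ times, the vector $s$ has the Dirichlet distribution
\begin{equation}\label{dir}
(l-1)!\;\delta\Bigl(1-\sum_js_j\Bigr)\prod_j\sigma_{r_j}(s_j),\qquad
\sigma_r(s)=\frac{s^{r-1}\theta(s)}{(r-1)!},\quad\sigma_0(s)=\delta(s).
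\end{equation}
Its normalization is Dirichlet's integral,
\begin{equation}\label{dirint}
\int\delta\Bigl(1-\sum_js_j\Bigr)\prod_j\sigma_{r_j}(s_j)\,{\rm d}s_j=\frac1{(\sum_jr_j-1)!}.
\end{equation}
Take $a\ge1$ of the visited levels, but not all of them. The joint density of their times is $(l-1)!/(l-1-a)!$ times a multinomial probability. On its simplex it is therefore a polynomial with
\begin{equation}\label{bound}
\text{density}\le l^{\,a},\qquad|\text{first derivatives}|\le l^{\,a+1}.
\end{equation}

Inserting Eq.~(\ref{walk}) into Eq.~(\ref{K}) and averaging over the $\varepsilon_j$, we get
\begin{equation}\label{pairs}
N\tilde K=\sum_{\gamma,\gamma'}\frac{\ii^l(-\ii)^{l'}}{l!\,l'!}
\Bigl[\langle v_\gamma v_{\gamma'}\rangle\,\E\,e^{-t^2|s-s'|^2/2\beta}
-\langle v_\gamma\rangle\langle v_{\gamma'}\rangle\,\E\,e^{-t^2(|s|^2+|s'|^2)/2\beta}\Bigr],
\end{equation}
with $s$ and $s'$ independent. The series converges absolutely, because Gaussian variables have all exponential moments. The bracket vanishes if the two walks have no common level. It also vanishes unless every link $\{i,j\}$ is traversed an even number of times in total. We call the remaining pairs {\it diagrams} and write $l+l'=2k$, so that $\ii^l(-\ii)^{l'}=(-1)^{k+l}$.

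Each diagram is a monomial in the $u_{ij}$ times a function of $t$. This gives the form of the series in part (a). The diagrams on one level give $\tilde K^{(1)}=1-e^{-t^2/\beta}$. For $c\le3$ levels we have $|s|^2,|s'|^2\ge1/3$, so the second term in the bracket carries a factor not exceeding $e^{-t^2/3\beta}$. We omit this term until the Appendix.

\subsection{Selection rule}

Put $y=s-s'$. Suppose that a diagram visits at least $c\ge2$ levels, and choose a common level and $c-1$ others. The corresponding $c-1$ components of $y$ have a joint density not exceeding $(2k)^{c-1}$. Indeed, apply Eq.~(\ref{bound}) to $\gamma$, at fixed $s'$, for the chosen levels that $\gamma$ visits. For the remaining ones $y_j=-s_j'$, and we apply it to $\gamma'$. Consequently
\begin{equation}\label{sel}
\E\,e^{-t^2|y|^2/2\beta}\le\bigl(2k\sqrt{2\pi\beta}/t\bigr)^{c-1}.
\end{equation}
Thus every additional level costs a factor $1/t=b/x$.

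\section{The case of two levels}\label{two}

The diagrams on the levels $1,2$ are those of a $2\times2$ matrix. For this matrix
$|\Tr e^{\ii t\hat H}|^2=2+2\cos\Omega$, where $\Omega^2=\omega^2+4a$, $\omega=t(\varepsilon_1-\varepsilon_2)$ and $a=|v_{12}|^2$. Averaging a plane wave with wave vector $(2\sqrt a,0,\omega)$ over the unit sphere gives
\[
\frac{\sin\Omega}{\Omega}=\frac12\int_{-1}^1e^{\ii\omega y}J_0\bigl(2\sqrt{a(1-y^2)}\bigr)\,{\rm d}y .
\]
The left-hand side is $-\frac12\partial_a\cos\Omega$. We expand the Bessel function and integrate over $a$:
\begin{equation}
2\cos\Omega-2\cos\omega=2\sum_{k\ge1}\frac{(-a)^k}{k!\,(k-1)!}\int_{-1}^1e^{\ii\omega y}(1-y^2)^{k-1}\,{\rm d}y .
\end{equation}
Now $\langle e^{\ii\omega y}\rangle=e^{-t^2y^2/\beta}$ and $\langle a^k\rangle=\mu(k,0)u_{12}^k$. Since $0\le1-(1-y^2)^{k-1}\theta(1-|y|)\le ky^2$, the pair of levels contributes
\begin{equation}\label{twores}
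\frac{2\sqrt{\pi\beta}}{t}\sum_{k\ge1}(-1)^kC^{(2)}(k)\,u_{12}^k\,\bigl[1+O(k/t^2)\bigr]
\end{equation}
to $N\tilde K$. The sum over all pairs gives Eqs.~(\ref{K1}) and (\ref{C2}).

\section{The case of three levels}\label{three}

Take the levels $1,2,3$ and put $v_1=v_{12}$, $v_2=v_{23}$, $v_3=v_{31}$. Let a walk pass the $i$th link $m_i$ times forward and $n_i$ times backward, so that $v_\gamma=\prod_iv_i^{m_i}\bar v_i^{\,n_i}$. The walk leaves each level as often as it enters it. Therefore the {\it circulation} $m_i-n_i$ does not depend on $i$, and for every diagram
\begin{equation}\label{mono}
v_\gamma v_{\gamma'}=\prod_{i=1}^3v_i^{k_i+d}\,\bar v_i^{\,k_i-d}
\end{equation}
with an integer $d$, $|d|\le\min k_i$. All three levels occur if at least two of the $k_i$ are positive. As in Ref.~\onlinecite{YK}, the diagram is called a {\it line} if one $k_i$ is zero and a {\it triangle} otherwise.

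\subsection{The limit of large time}

Choose a level common to both walks, and use the times at the other two levels as coordinates. The density $p(y)$ of $y$ is obtained from the product of the two Dirichlet densities as follows. If both walks visit level $j$, we set $s_j=s_j'+y_j$ and integrate over $s_j'$. If only one of them does, we set $s_j=y_j$ or $s'_j=-y_j$, with a factor $\theta(y_j)$ or $\theta(-y_j)$, respectively.

Let $p_0(y)$ be the result of putting $y=0$ everywhere except in these step functions. The integration domain changes by a set of measure $O(|y|)$, so Eq.~(\ref{bound}) gives $|p-p_0|\le{\rm const}\cdot k^5|y|$. Hence replacing $p$ by $p_0$ changes $\E\,e^{-t^2|y|^2/2\beta}$ by $O(k^5t^{-3})$. Moreover, $\sigma_r(0)=0$ for $r\ge2$. This gives the rule:
\begin{quote}
$p_0=0$ if some level is visited at least twice by one walk and not at all by the other.
\end{quote}

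We will show that the sum over all diagrams with a given monomial (\ref{mono}) is independent of $y$ and equals
\begin{equation}\label{A}
A(\kk,d)\equiv\sum_{\gamma,\gamma'}\frac{(-1)^l\,p_0}{l!\,l'!}
=\frac{(-1)^dP(d)}{2\pi\,\Gamma(k-3/2)}\prod_{i=1}^3\frac{\Gamma(k_i-1/2)}{(k_i+d)!\,(k_i-d)!}.
\end{equation}
This will complete the proof of part (a). Indeed, $|y|^2=y_1^2+y_2^2+(y_1+y_2)^2$, so
\[
\int e^{-t^2|y|^2/2\beta}\,{\rm d}y_1\,{\rm d}y_2=\frac{2\pi\beta}{\sqrt3\,t^2}=\frac{2\pi\beta}{\sqrt3}\,\frac{b^2}{x^2}.
\]
We multiply this by $(-1)^kA$ and by the average $\prod_i\mu(k_i,d)\langle|v_i|^2\rangle^{k_i}$ of the monomial. The sum over $d$ and over all triples of levels then gives Eqs.~(\ref{K2}) and (\ref{C3}).

The Gamma functions in Eq.~(\ref{A}) will arise from the duplication formula
\begin{equation}\label{phi}
\phi(n)\equiv\frac{(2n)!}{n!}=\frac{4^n\,\Gamma(n+1/2)}{\sqrt\pi}.
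\end{equation}

\subsection{Lines}

Let $k_3=0$. Then $d=0$ and $l$ is even. In this subsection we call the central level $0$, and the outer end of the $i$th link $i=1,2$. The center is entered $k\ge2$ times in total, so by the rule both walks must contain it.

There are $2\binom{r_1+r_2}{r_1}$ walks that visit the ends $r_1$ and $r_2$ times, and they have $l=2(r_1+r_2)$. By Eq.~(\ref{dir}), the sum of their densities divided by $l!$ is
\[
s_0^{r_1+r_2-1}\prod_{i=1,2}\frac{\sigma_{r_i}(s_i)}{r_i!},\qquad s_0=1-s_1-s_2 .
\]
At $r_1=r_2=0$ this expression also describes the walk that stays at the center.

At $s=s'$ the two walks give $s_0^{k-2}=(k-2)!\,\sigma_{k-1}(s_0)$ times a separate factor for each end. For $k_i\ge2$ this factor is, by the Vandermonde convolution,
\[
\sum_{r=1}^{k_i-1}\frac{\sigma_r(s_i)\,\sigma_{k_i-r}(s_i)}{r!\,(k_i-r)!}=\frac1{k_i!}\binom{2k_i-2}{k_i-1}\sigma_{k_i-1}(s_i).
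\]
For $k_i=1$ the single visit belongs to one walk or the other. The factor is then $[\theta(y_i)+\theta(-y_i)]\,\delta(s_i)=\sigma_0(s_i)$, so the same right-hand side applies. Now Eq.~(\ref{dirint}) gives
\[
A=\frac1{\phi(k-2)}\prod_{i=1,2}\frac{\phi(k_i-1)}{k_i!\,(k_i-1)!}.
\]
This is Eq.~(\ref{A}), since here $P(0)=-k_1k_2$ and $\Gamma(-1/2)=-2\sqrt\pi$.

\subsection{Triangles}

Let all $k_i\ge1$. The three levels are entered $k-k_i\ge2$ times in total ($i=1,2,3$), so both walks must visit all of them.

We count such walks by the BEST theorem \cite{BEST,Stan}. It concerns a connected directed multigraph with $l$ distinguishable edges, $r_j$ of which enter and $r_j$ of which leave the vertex $j$. The theorem says that there are $l\,T\prod_j(r_j-1)!$ ways to list all the edges as a closed walk, where $T$ is the number of spanning trees directed toward a fixed vertex. For the triangle with the root $3$ we have $T=m_1m_2+m_2n_3+n_1n_3$. This number vanishes if a level is missed. Multiplied by the circulation $f=m_i-n_i$, it telescopes:
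\begin{equation}\label{tele}
fT=m_1m_2(m_3-n_3)+m_2n_3(m_1-n_1)+n_1n_3(m_2-n_2)=m_1m_2m_3-n_1n_2n_3 .
\end{equation}

Our walks do not distinguish parallel edges, so we divide the BEST number by $\prod_im_i!\,n_i!$. Its factorials $(r_j-1)!$ cancel those in Eq.~(\ref{dir}). The sum of the densities divided by $l!$ is thus simply $T\prod_js_j^{r_j-1}/\prod_im_i!\,n_i!$. We multiply two such expressions and integrate them by Eq.~(\ref{dirint}).

Put $M_i=k_i+d$ and $L_i=k_i-d$, so that $m_i'=M_i-m_i$ and $n_i=L_i-n_i'$. Write the two circulations as $f=d+g$ and $f'=d-g$. Then $m_i+n_i'=k_i+g$ and $(-1)^l=(-1)^{d+g}$, and we obtain
\begin{gather}
A=\frac{(-1)^d\,\Sigma(d)}{(2k-4)!}\prod_i\frac{(k-k_i-2)!}{M_i!\,L_i!},\label{AS}\\
\Sigma(d)=\sum_{|g|\le\min k_i}(-1)^g\sum_{\substack{m_i,\,n_i'\ge0\\ m_i+n_i'=k_i+g}}TT'\prod_i\binom{M_i}{m_i}\binom{L_i}{n_i'}.\label{S}
\end{gather}

The range of summation in Eq.~(\ref{S}) does not depend on $d$, and each term is a polynomial in $d$. We may therefore evaluate $\Sigma(d)$ at {\it non-integer} $d$, where Eq.~(\ref{tele}) gives
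\[
TT'=\frac{(m_1m_2m_3-n_1n_2n_3)(m_1'm_2'm_3'-n_1'n_2'n_3')}{d^2-g^2}.
\]
Each of the four terms in the numerator factorizes over the links. On one link we use $m\binom Mm=M\binom{M-1}{m-1}$, $(M-m)\binom Mm=M\binom{M-1}{m}$ and the Vandermonde convolution, which holds for arbitrary upper indices:
\[
\sum_{m+n'=k_i+g}\binom Mm\binom L{n'}\times
\begin{cases}mm'\\ nn'\\ mn'\\ nm'\end{cases}
=\;
\begin{cases}M(M-1)\,h_i(g)\\ L(L-1)\,h_i(g)\\ ML\,h_i(g-1)\\ ML\,h_i(g+1)\end{cases}
\qquad h_i(g)\equiv\binom{2k_i-2}{k_i-1+g}.
\]
With $h=h_1h_2h_3$ and $q(z)=\prod_i(k_i+z)$, a single sum remains:
\begin{equation}\label{single}
\Sigma(d)=\sum_{g\in\mathbb Z}(-1)^g\,\frac{[q(d)q(d-1)+q(-d)q(-d-1)]\,h(g)-q(d)q(-d)\,[h(g-1)+h(g+1)]}{d^2-g^2}.
\end{equation}

We evaluate it by a cancellation of poles, a device familiar from discrete loop equations \cite{BGG}. Define
\[
G(z)=\sum_g\frac{(-1)^gh(g)}{z-g},\qquad U(z)=q(z)\,G(z+1)+q(-z-1)\,G(z).
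\]
The numerator in Eq.~(\ref{single}) is even in $g$, so the denominator can be replaced by $d\,(d-g)$. Since $\sum_g(-1)^gh(g\pm1)/(d-g)=-G(d\pm1)$, we find
\begin{equation}\label{SU}
d\,\Sigma(d)=q(-d)\,U(d)+q(d)\,U(d-1).
\end{equation}
The residue of $U$ at an integer $g$ is $(-1)^g[q(-g-1)h(g)-q(g)h(g+1)]$. It vanishes, because $(k_i-1-g)\,h_i(g)=(k_i+g)\,h_i(g+1)$. Hence $U$ is a polynomial and can be read off at large $z$. There
\[
G(z)=\frac{G_0}{z}+\frac{G_2}{z^3}+O(z^{-5}),\qquad G_0=\sum_g(-1)^gh(g).
\]
Writing $q(z-1)=z^3+(k-3)z^2+\alpha z+\alpha'$, we see that $G_2$ and $\alpha$ cancel between the two terms of $U$, and
\[
U(z)=G_0\bigl[(z+1)^2-z^2+(k-3)(2z+1)\bigr]=(k-2)\,G_0\,(2z+1).
\]
Finally, $(2d+1)\,q(-d)+(2d-1)\,q(d)=2d\,P(d)$, so Eq.~(\ref{SU}) becomes
\begin{equation}\label{Sres}
\Sigma(d)=2(k-2)\,G_0\,P(d).
\end{equation}

The constant $G_0$ is given by Dixon's identity \cite{Dix,GKP}. For nonnegative integers $a_1,a_2,a_3$ with sum $a$, it reads
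\begin{equation}\label{dixon}
D(a_1,a_2,a_3)\equiv\sum_{|g|\le\min a_i}\frac{(-1)^g}{\prod_i(a_i+g)!\,(a_i-g)!}=\frac{a!}{\prod_ia_i!\,(a-a_i)!}.
\end{equation}
At $a_i=k_i-1$ it gives $G_0=(k-3)!\prod_i[\phi(k_i-1)/(k-k_i-2)!]$. Equations (\ref{AS}) and (\ref{Sres}) now yield
\[
A=\frac{2\,(-1)^dP(d)}{\phi(k-2)}\prod_{i=1}^3\frac{\phi(k_i-1)}{(k_i+d)!\,(k_i-d)!}.
\]
By Eq.~(\ref{phi}) this is Eq.~(\ref{A}). Part (a) is proved.

\section{GUE, GOE and the almost unitary ensemble}\label{classes}

It remains to insert the Gaussian moments into Eqs.~(\ref{C2}) and (\ref{C3}).

In GUE, $\mu(k,d)=k!\,\delta_{d,0}$, so
\begin{equation}\label{GUE}
C^{(2)}_{\rm GUE}=\frac1{(k-1)!},\qquad
C^{(3)}_{\rm GUE}=\frac{2k_1k_2k_3-k_1k_2-k_2k_3-k_3k_1}{\Gamma(k-3/2)}\prod_{i=1}^3\frac{\Gamma(k_i-1/2)}{k_i!}.
\end{equation}

In GOE, $\mu(k,d)=(2k-1)!!=2^k\,\Gamma(k+1/2)/\sqrt\pi$ for all $d$. We thus need the mean value $\overline P$ of $P(d)$ with the signed weights of Dixon's sum $D(\kk)$. Assume by symmetry that $k_1\ge1$. Multiplying the weights by $k_1^2-d^2$ lowers $k_1$ by one, so Eq.~(\ref{dixon}) gives
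\[
k_1^2-\overline{d^2}=\frac{D(k_1-1,k_2,k_3)}{D(k_1,k_2,k_3)}=\frac{k_1(k_1+k_2)(k_1+k_3)}{k}=k_1^2+\frac{k_1k_2k_3}{k}.
\]
Therefore $\overline P=k_1k_2k_3/k-k_1k_2-k_2k_3-k_3k_1=-\prod_i(k-k_i)/k$. Multiplying by $D(\kk)$, we obtain for $\kk\ne0$
\begin{equation}\label{GOE}
C^{(2)}_{\rm GOE}=\frac{(2k-1)!!}{k!\,(k-1)!},\qquad
C^{(3)}_{\rm GOE}=-\frac{\Gamma(k)}{\Gamma(k-3/2)}\prod_{i=1}^3\frac{2^{k_i}\,\Gamma(k_i-1/2)\,\Gamma(k_i+1/2)}{\sqrt\pi\;k_i!\;\Gamma(k-k_i)}.
\end{equation}

For small $\eta$ we use Wick's theorem, in which every pair $\xi\xi$ or $\bar\xi\bar\xi$ carries a factor $\eta$. It gives $\mu(k,d)=O(\eta^{|d|})$, so the terms of Eq.~(\ref{C3}) with $d\ne0$ are $O(\eta^3)$. At $d=0$ the two kinds of pairs are equally numerous, and $\binom k2^2(k-2)!=k!\,k(k-1)/4$ pairings contain one of each. Hence
\begin{equation}\label{cross}
\begin{aligned}
C^{(2)}&=C^{(2)}_{\rm GUE}\Bigl[1+\frac{\eta^2}4\,k(k-1)\Bigr]+O(\eta^4),\\
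C^{(3)}&=C^{(3)}_{\rm GUE}\Bigl[1+\frac{\eta^2}4\sum_{i=1}^3k_i(k_i-1)\Bigr]+O(\eta^3).
\end{aligned}
\end{equation}

The series (\ref{K1}) and (\ref{K2}) with the coefficients (\ref{GUE}) and (\ref{GOE}) are those of Ref.~\onlinecite{YK} for GUE and GOE. The $\eta^2$ terms of Eq.~(\ref{cross}), taken at $\beta=2$, give its corrections $\Delta\tilde K_1$ and $\Delta\tilde K_2$ for the almost unitary ensemble.

\section{Examples}\label{examples}

We indicate what part (b) adds for the two models considered in Ref.~\onlinecite{YK}.

In the Rosenzweig--Porter model, $b={\cal B}/N$ and ${\cal F}=1$. For $t\propto N$ the parameter $x$ is constant and $\lambda\le x^2N$. The first two errors in Eq.~(\ref{err}) are then $O(N^{-2})$ and $O(N^{-1})$. Thus the summed series give the exact thermodynamic limits of $\tilde K^{(2)}$ and $\tilde K^{(3)}$.

In the critical power-law ensemble, ${\cal F}(r)=1/(2r^2)$ and $\lambda\le\pi^2x^2/6$. At fixed $x>0$, Eq.~(\ref{full}) gives $\tilde K=1+b\tilde K_1+b^2\tilde K_2+O(b^3)$ uniformly in $N$. The level compressibility is computed in Refs.~\onlinecite{YK,KrYC} from the further limit $x\to\infty$ of $\tilde K_1$ and $\tilde K_2$. Our error bounds are not uniform in $x$, and we make no claim about exchanging that limit with the expansion.

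\section{Conclusions}

We have derived the two- and three-level virial coefficients of the form-factor of Gaussian almost diagonal matrices, for any variance profile and any $0\le\eta\le1$. All the three-level coefficients follow from the single formula (\ref{A}), in which the hopping has not yet been averaged. The GUE coefficient is its term with zero total circulation, and the GOE coefficient is its sum over the circulation. This explains why the two expressions of Ref.~\onlinecite{YK} look so different although they share the same half-integer Gamma functions.

\appendix

\section{Summation of the errors}

Here we prove part (b). Assign to a diagram the weight $w=\langle v_\gamma v_{\gamma'}\rangle/(l!\,l'!)$. The contractions $\langle v_{ij}v_{pq}\rangle=u_{ij}(\delta_{iq}\delta_{jp}+\eta\,\delta_{ip}\delta_{jq})$ are nonnegative, so $0\le\langle v_\gamma\rangle\langle v_{\gamma'}\rangle\le\langle v_\gamma v_{\gamma'}\rangle$. Also $|s|^2+|s'|^2\ge|s-s'|^2$. Thus the bracket in Eq.~(\ref{pairs}) lies between zero and its first term.

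For the diagrams of a given order $k\ge1$ we have
\begin{equation}\label{wick}
\frac1N\sum_{l+l'=2k}w\le(2k)^2\,\frac{(4\lambda)^k}{k!}.
\end{equation}
To see this, fix $l$ and $l'$, and choose a position in each walk at which the common level is visited. There are at most $(2k)^2$ choices. Wick's theorem then produces $2^k(2k-1)!!=(2k)!/k!$ patterns of identified indices. Each pattern is a connected graph with $k$ edges that carry factors $u_{ij}$. Bound the edges outside a spanning tree by $\lambda$, and sum over the indices starting from the leaves of the tree. The result is at most $N\lambda^k$. Since $\sum_l1/(l!\,l'!)=4^k/(2k)!$, Eq.~(\ref{wick}) follows.

Next fix $c\ge2$ and $p\ge0$, and sum $k^pw$ over the diagrams on a given set of $c$ levels. This is a power series in the $u_{ij}$ with nonnegative coefficients. By Eq.~(\ref{wick}) for a $c\times c$ matrix, it converges everywhere. Each of its monomials contains the product of the $u_{ij}$ over a spanning tree of the set. For $u_{ij}\le u_0$ the series is therefore bounded by a constant times the sum of these tree products. Summing over the sets, we get
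\begin{equation}\label{tree}
\frac1N\sum_{\text{diagrams on $c$ levels}}k^pw=O(\lambda^{c-1}).
\end{equation}

Together with Eq.~(\ref{sel}), this gives the last estimate in Eq.~(\ref{err}). For $c=2,3$, the omitted second term in Eq.~(\ref{pairs}) contributes at most $w\,e^{-t^2/3\beta}=O(wt^{-3})$ per diagram. The replacement of $p(y)$ by $p_0(y)$ in Section \ref{three} costs $O(k^5wt^{-3})$ per diagram. Both errors are summed by Eq.~(\ref{tree}). The error in Eq.~(\ref{twores}) is $O(u_{12}t^{-3})$, because $\mu(k,0)\le2^kk!$. This proves the first two estimates in Eq.~(\ref{err}), and also the absolute convergence of the series (\ref{K1}) and (\ref{K2}).

Finally, Eq.~(\ref{sel}) with $c=4$ and Eq.~(\ref{wick}) give
\[
\sum_{c\ge4}|\tilde K^{(c)}|\le\Bigl(\frac{\sqrt{2\pi\beta}}{t}\Bigr)^3\sum_{k\ge1}(2k)^5\,\frac{(4\lambda)^k}{k!}.
\]
Since $u_{ij}\le\lambda$, Eq.~(\ref{full}) follows.

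\end{document}
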